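# The Cost of Ignoring the Information Bank in a Bandit with Delayed Responses

Claude

*Autonomous unpublished manuscript*

## Summary

In Eick's bandit with delayed responses, one arm has geometric lifetimes with an unknown parameter and the other has known mean κ. The patients still alive on the unknown arm form an information bank. Eick showed that the myopic first selection is optimal when the initial bank size p is large. This paper studies how far that conclusion extends to the whole trial, for beta priors and smooth positive reweightings of them.

Let discounting be geometric with factor α, and put β = log α / log(κ/(1+κ)). Suppose κ is irrational or α is sufficiently close to 1. Then every strategy which ignores the current bank size loses at least $p^{-2-\beta-o(1)}$, and the myopic strategy attains this rate when β ≤ 1/2. For irrational κ and every β, the smallest and largest limiting exponents of the myopic loss are found exactly. When β > 1 the largest depends on the irrationality exponent of κ.

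## 1. Introduction

Suppose a clinical trial has p patients alive on an experimental treatment x. New patients arrive at times 0, 1, 2, …, and each must be given either x or a standard treatment y while earlier lifetimes are still censored. The aim is to maximize the expected discounted sum of the new patients' lifetimes. This is the bandit of Eick (1985, 1988a), who calls the living patients on x the *information bank*. Unlike a classical bandit, it has a state which includes the size of the bank as well as the posterior distribution.

A large bank supplies information for free, so there is little reason to experiment. Theorem 4.4 of Eick (1985) gives the limit of the value as p → ∞. Eick deduces that for large p the first patient should receive the arm with the larger expected lifetime, and describes this as optimality of the myopic strategy. But the bank drains, and eventually experimentation can pay again. I ask how much is lost over the whole trial by the myopic strategy, and by any other strategy which does not keep track of the bank.

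Eick (1988b) and Caro and Yoo (2010) study index rules under delay. Wang (2002) studies limiting properties of optimal strategies with geometric responses. Hardwick, Oehmke, and Stout (2006) compare optimal and simpler designs numerically, and Guha, Munagala, and Pál (2010) give approximation algorithms. Without delays, Gittins and Wang (1992) examine how the allowance for learning in an index shrinks as data accumulate. To my knowledge, none of this work gives a rate in p for the loss considered here.

### 1.1. Distributional Assumptions

Given θ, lifetimes on x are independent with $P(X\ge k\mid\theta)=\theta^k$, k = 0, 1, …. The residual lifetimes in the initial bank have this same distribution. Arm y has known mean κ > 0. The distribution μ of θ at time 0 has density proportional to

$$w(\theta)\,\theta^{s_0-1}(1-\theta)^{f_0-1},\qquad s_0>0,\ f_0>1, \tag{1.1}$$

where w is positive and three times continuously differentiable on [0,1]. Constant w gives the beta priors with finite expected lifetime. Assumption (1.1) is in force throughout.

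The patient arriving at time t has weight $\alpha^t$ for 0 ≤ t < n. Either n = ∞ and 0 < α < 1 (*geometric discounting*), or n < ∞ and 0 < α ≤ 1 (*finite horizon*). Put

$$\rho=\frac{\kappa}{1+\kappa},\qquad \beta=\frac{\log\alpha}{\log\rho}.$$

The arms are equally good when θ = ρ. Thus β compares the rate of discounting with the rate at which the bank drains when the choice is hardest.

### 1.2. Summary of Results

The *loss* of a strategy is the optimal value minus the strategy's expected discounted sum of lifetimes. A strategy is *bank-blind* if each selection is a function of the time and the current posterior. This function may be designed with knowledge of p. Let $R_*(p)$ be the infimum of the loss over bank-blind strategies. Let R(p) be the loss of the myopic strategy, which uses x exactly when its posterior expected lifetime is at least κ. Clearly $R_*\le R$.

The main lower bound is Theorem 4.1. It assumes geometric discounting and the following condition.

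**Condition E.** Either κ is irrational, or κ has denominator v in lowest terms and $(kv-1)(\alpha\rho)^k>1-\alpha$ for some integer k ≥ 1.

For every κ this holds when α is close enough to 1. Taking k = 2 shows that it also holds whenever κ ≥ 2 and β ≤ 1/2. The theorem gives

$$R_*(p)\ge p^{-2-\beta}e^{-C\sqrt{\log p}}\quad\text{for all large }p.$$

In particular, under these assumptions the myopic strategy is suboptimal for *every* large p.

The exponent has a simple interpretation. When θ is near ρ, the bank is nearly empty at time log p / log(1/ρ), and that time has weight $p^{-\beta}$. The posterior is then within one observation of indifference with probability about 1/p, and a mistake there costs about 1/p.

Theorem 5.1 shows that the myopic strategy attains this exponent when β ≤ 1/2. Theorem 5.2 shows the same for every β when the prior is beta and κ is a rational satisfying Condition E.

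For irrational κ more happens. Let ω ∈ [2,∞] be the irrationality exponent of κ, and write $R(p)=p^{-e(p)}$. Under geometric discounting, Theorem 6.3 gives

$$\liminf_{p\to\infty}e(p)=2+\min(\beta,\tfrac12),\qquad \limsup_{p\to\infty}e(p)=2+\beta-\frac{(\beta-1)^+}{\omega-1}.$$

If ω = 2, as it is for almost every κ, then e(p) → 2 + min(β,1) along a set of integers of density one.

With a beta prior and a finite horizon n ≥ 4, the contrast is sharper. The loss R(p) is exponentially small when κ is rational, and is of order $p^{-5/2}$ infinitely often when κ is irrational.

## 2. Notation

The letters c and C denote positive constants which may change from line to line. They may depend on μ, κ, α, n, and previously fixed constants, but not on p, the time, the state, or the strategy. The symbol ≍ means that a ratio lies between two such constants. The distance from a real number a to the nearest integer is ‖a‖.

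### 2.1. The State and Its Score

In each period, every patient at risk on x yields one *outcome*, either a success (survival) or a failure (death). The state is (s,f,q), where s and f count successes and failures since time 0 and q is the current bank size. Put N = s + f and $g=f+f_0-1$. At times t ≥ 1 we have N ≥ p and q ≤ s.

Define the *score* z and the *linear score* ζ by

$$z=g\,\{E[X\mid s,f]-\kappa\},\qquad \zeta=s-\kappa f+c_0,$$

where $c_0=s_0-\kappa(f_0-1)+h(\rho)$ and $h(\theta)=\theta w'(\theta)/w(\theta)$. The myopic strategy uses x when z ≥ 0. The first lemma says that the two scores are close.

**Lemma 2.1.** For all s and f,

$$|z-\zeta|\le C\,\frac{1+|\zeta|}{1+N}.$$

In particular z − ζ is bounded. For a beta prior, z = ζ.

*Proof.* Integration by parts in $E[\theta/(1-\theta)\mid s,f]$ gives

$$g\,E[X\mid s,f]=s+s_0+E[h(\theta)\mid s,f].$$

Hence $z-\zeta=E'[\phi]/E'[w]$, where E′ refers to the beta distribution with parameters $(s+s_0,f+f_0)$ and $\phi=\theta w'-h(\rho)w$. The function φ is twice continuously differentiable and vanishes at ρ. It vanishes identically when w is constant.

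Under E′, the variance of θ is O(1/(1+N)), and its mean differs from ρ by O((1+|ζ|)/(1+N)). Taylor's theorem gives the bound. □

The same moments show that the posterior concentrates at ρ as N → ∞ with ζ bounded.

### 2.2. The Break-even Measure

Let P be the probability under the prior, and let $P_\rho$ be the probability when θ = ρ. A *history* lists all outcomes up to some time. A history consistent with the strategy in use has probability $b(s,f)=\int\theta^s(1-\theta)^f\,d\mu$ under P, and $\rho^s(1-\rho)^f$ under $P_\rho$.

**Lemma 2.2.** If N is large and $|\zeta|\le\sqrt N$, then g ≍ N and

$$b(s,f)\asymp N^{-1/2}\rho^s(1-\rho)^f.$$

*Proof.* Here $\hat\theta=s/N=\rho+O(N^{-1/2})$. Since w is bounded above and below, Stirling's formula gives $b(s,f)\asymp N^{-1/2}\hat\theta^s(1-\hat\theta)^f$. The log likelihood ratio of $\hat\theta$ to ρ is $O(N(\hat\theta-\rho)^2)=O(1)$. □

Under $P_\rho$, each outcome adds to ζ an increment with mean 0 and variance κ. A patient yields 1 + κ outcomes on average. So one patient's contribution to ζ, up to any given time, has mean 0 and variance at most κ(1+κ).

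I use the de Moivre–Laplace local limit theorem in the following form. A binomial variable with M trials and fixed success probability has all point masses at most $C/\sqrt M$. For fixed K and large M, its point masses within $K\sqrt M$ of the mean are at least $c/\sqrt M$.

### 2.3. The Initial Bank

Let $L_1,\dots,L_p$ be the residual lifetimes in the initial bank. Put

$$Q_t=\#\{j:L_j\ge t\},\qquad S_t=\sum_j\min(L_j,t),\qquad \zeta^0_t=\zeta(S_t,\,p-Q_t),\qquad \lambda_t=p\rho^t.$$

Under $P_\rho$, $Q_t$ is binomial with mean $\lambda_t$. Also $\alpha^t=(\lambda_t/p)^\beta$. Under any strategy, the state $(s_t,f_t,q_t)$ at time t ≥ 1 satisfies

$$0\le s_t-S_t\le t^2,\qquad 0\le f_t-(p-Q_t)\le t,\qquad 0\le q_t-Q_t\le t. \tag{2.1}$$

Let 𝒢 be the σ-field generated by the variables $\max(L_j,1)$. For t ≥ 2, $Q_t$ is 𝒢-measurable. The next lemma exploits the randomness that remains given 𝒢.

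**Lemma 2.3.** Let t ≥ 2.

(i) Outside an event in 𝒢 of $P_\rho$-probability at most $e^{-cp}$, we have $P_\rho(S_t=s\mid\mathcal G)\le C/\sqrt p$ for all s.

(ii) Fix K and η > 0. Let G ∈ 𝒢 have $P_\rho(G)\ge\eta$, and let $I\subset[-K\sqrt p,K\sqrt p]$ be a closed interval of length |I| ≥ 1. Then for large p,

$$P_\rho(G,\ \zeta_t^0\in I)\ge c\,|I|/\sqrt p.$$

*Proof.* Let $H=\#\{j:L_j=1\}$. Both $S_t-H$ and $\zeta^0_t-H$ are 𝒢-measurable. Given 𝒢, H is binomial with $p-Q_2$ trials and success probability ρ/(1+ρ). Except with probability $e^{-cp}$, we have $p-Q_2\ge(1-\rho^2)p/2$. This proves (i).

The variable $E_\rho[\zeta_t^0\mid\mathcal G]$ has mean $c_0$ and variance at most κ(1+κ)p. By Chebyshev's inequality, there is a subset of G of probability at least η/2 on which this variable is $O(\sqrt p)$ and $p-Q_2\asymp p$. On that subset at least |I|/2 values of H put $\zeta^0_t$ in I. Each has conditional probability at least $c/\sqrt p$. □

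### 2.4. Rational Approximation

For irrational κ, a *denominator* means the denominator of a continued fraction convergent of κ. Consecutive denominators 2 ≤ v < v′ satisfy

$$\frac1{2v'}<\|v\kappa\|<\frac1{v'}. \tag{2.2}$$

The irrationality exponent is $\omega=1+\limsup(\log v'/\log v)$, and it equals 2 for almost every κ (Khinchin, 1964).

If u/v is a convergent, then iκ is within 1/v of iu/v for 0 ≤ i < v, and the latter points are equally spaced modulo 1. This gives two facts, for any real a, any δ > 0, and any v consecutive integers f:

$$\text{at least one }f\text{ has }\|\kappa f-a\|\le 2/v; \tag{2.3}$$

$$\text{at most }2\delta v+3\text{ of them have }\|\kappa f-a\|\le\delta. \tag{2.4}$$

Diophantine conditions are familiar in refinements of the central limit theorem for discrete sums; see Bobkov (2018). Here they govern how closely the score can approach zero.

## 3. The Advantage of the Unknown Arm

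### 3.1. The Loss as a Sum of Errors

At a given time and state, let $V^{(x)}$ and $V^{(y)}$ be the best worths obtainable by starting with x and with y, scaled so that the current patient has weight 1. Let V be their maximum. By dynamic programming, allowing strategies to use the full history does not change these quantities. Define the *bonus* J by

$$\Delta=V^{(x)}-V^{(y)}=\frac{z+J}{g}.$$

A strategy *errs* if it uses y when Δ > 0, or x when Δ < 0. Telescoping the dynamic programming equation shows that its loss is

$$\sum_{t<n}\alpha^t\,E\big[\,|\Delta_t|\,;\ \text{the strategy errs at time }t\,\big]. \tag{3.1}$$

When n = ∞, the remainder after T steps is at most $\alpha^T(EX+\kappa)/(1-\alpha)$, which tends to zero.

### 3.2. An Upper Bound on the Bonus

The next lemma compares two experimenters. One is shown extra data and the other uses only the bank. Bounds obtained by revealing extra data are standard; see Eick (1985, Theorem 4.1) and Brown, Smith, and Sun (2010).

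I also use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If each of q independent variables puts mass at most 1 − η on every closed interval of length 1/2, then their sum puts mass at most $C/\sqrt{q\eta}$ on every such interval, with C absolute.

**Lemma 3.1.** The following hold at all times.

(i) $0\le J\le D\sum_{1\le u<n}\alpha^uu^2$, where D depends only on μ and κ.

(ii) For fixed s and f, J → 0 as q → ∞.

(iii) For fixed K, if |ζ| ≤ K and N is large, then $J\le C/\sqrt{q+1}$.

*Proof.* After starting with x, one can disregard that patient and copy any strategy which starts with y. So J ≥ 0.

Count time from the present, and give each arriving patient a potential lifetime on x. At time u, let single primes denote quantities updated using only the present bank. Let double primes denote quantities updated using also the censored potential lifetimes of all u earlier arrivals.

Under any strategy, the expected lifetime of the patient at time u exceeds κ by at most $E[(z''_u)^+/g''_u]$. Consider the strategy which starts with y and later uses x when $z'_u\ge0$. Its corresponding excess is $E[z_u''/g_u'';\,z'_u\ge0]$. Since $g''_u\ge g$,

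$$J\le\sum_{1\le u<n}\alpha^u\,E\big[\,|z''_u|\,;\ \text{exactly one of }z_u',z_u''\text{ is negative}\,\big].$$

We have $|\zeta''_u-\zeta'_u|\le u^2+\kappa u$. By Lemma 2.1, both $|z''_u|$ and $|\zeta'_u|$ are therefore at most $Du^2$ on the event shown. Hence

$$J\le D\sum_{1\le u<n}\alpha^uu^2\,P(|\zeta'_u|\le Du^2),$$

which proves (i).

Given θ, $\zeta'_u-\zeta$ is a sum of q independent terms. Each equals −κ with probability 1 − θ and is at least 1 − κ otherwise. Apply the Kolmogorov–Rogozin inequality with η = θ(1−θ), covering $[-Du^2,Du^2]$ by $O(u^2)$ intervals. Since $\sum_{u<n}\alpha^uu^4<\infty$,

$$J\le C\,E\big[\min\{1,(q\theta(1-\theta))^{-1/2}\}\mid s,f\big].$$

Dominated convergence gives (ii). In (iii), s ≍ f ≍ N, so the posterior mean of 1/(θ(1−θ)) is bounded. □

### 3.3. Lower Bounds on the Bonus

The order $q^{-1/2}$ in Lemma 3.1 is attained near indifference. The proof looks two periods ahead, because after only one period the possible scores may fall at points where one more outcome has almost no value.

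**Lemma 3.2.** There are constants $c_1>0$ and $\bar q$ with the following property. If at least three patients, including the current one, remain to be treated, and if |ζ| ≤ 1 and $\bar q\le q\le N$, then $J\ge c_1/\sqrt q$.

*Proof.* Count time from the present. Let σ be best among strategies starting with y. Since J ≥ 0, we may assume that σ uses x at time 1 whenever the score is nonnegative.

Compare σ with the following strategy. It starts with x and copies σ at time 1, disregarding the first patient. At time 2 it adds that patient's first outcome to the counts held by σ, without adding the patient to the bank. It then proceeds optimally from this augmented state.

Fix the state of σ at time 2, and let tildes refer to the augmented state. The extra outcome can be ignored, so $E\tilde V^{(x)}\ge V^{(x)}$ and $E\tilde V^{(y)}\ge V^{(y)}$. Since $\tilde V=\tilde V^{(y)}+\tilde\Delta^+=\tilde V^{(x)}+\tilde\Delta^-$,

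$$E\tilde V-V\ge\min(E\tilde\Delta^+,E\tilde\Delta^-)\ge0. \tag{3.2}$$

Put η = min(1,κ)/2. Let G be the event that, under σ,

$$-1+\eta\le\zeta_2\le\kappa-\eta\qquad\text{and}\qquad q_2\ge\rho^2q/2.$$

On G, an extra success makes the linear score at least η, and an extra failure makes it at most −η. Both have probability bounded below. The total count has increased by at most 2q + 2 = O(N). For large $\bar q$, Lemmas 2.1 and 3.1(iii) therefore show that the minimum in (3.2) is at least c/g on G. Thus J ≥ cP(G).

Applying Lemma 2.2 at times 0 and 2 gives $P(G)\asymp P_\rho(G)$. It remains to prove that $P_\rho(G)\ge c/\sqrt q$.

Suppose j members of the bank survive the first period, where $\sqrt q\le j-\rho q\le2\sqrt q$. Then $\zeta_1=\zeta+(1+\kappa)(j-\rho q)$ is large, so σ uses x. If k of the j + 1 patients now at risk survive the second period, then

$$\frac{\zeta_2+1}{1+\kappa}=j+k+a_j,\qquad\text{where } a_j=\frac{\zeta+1}{1+\kappa}-\rho(q+j+1).$$

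Of any two consecutive values of j, at least one has $\|a_j\|\ge\|\rho\|/2=\eta/(1+\kappa)$. For such a j, some integer k puts $\zeta_2$ in [−1+η, κ−η]. This k equals $\rho(j+1)+O(\sqrt q)$, so G occurs. There are at least $\sqrt q/3$ such pairs (j,k), each of $P_\rho$-probability at least c/q. □

With an empty bank there is an explicit range of negative scores at which x is preferred. For geometric discounting put

$$d=\sup_{k\ge1}\frac{k(\alpha\rho)^k}{1-\alpha+(\alpha\rho)^k}.$$

For rational κ with denominator v, Condition E says precisely that d > 1/v.

**Lemma 3.3.** Let discounting be geometric, and let I be a compact subset of (−d,0). If q = 0, ζ ∈ I, and N is large, then gΔ ≥ c.

*Proof.* Let $U^{(x)}$ and $U^{(y)}$ be $V^{(x)}$ and $V^{(y)}$ less κ/(1−α). Consider using x once and then y until k periods have passed. From then on use x forever if that patient is still alive, and y forever otherwise. This gives

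$$gU^{(x)}\ge z(s,f)+\frac{\alpha^k}{1-\alpha}\,E[\theta^k\mid s,f]\,z(s+k,f)=\zeta+\frac{(\alpha\rho)^k}{1-\alpha}(\zeta+k)+o(1).$$

By the definition of d, some fixed k makes the right side at least c on I.

With an empty bank, using y leaves the state unchanged, so $U^{(y)}=\alpha\max(U^{(x)},U^{(y)})$. Since $U^{(x)}>0$, it follows that $\Delta=(1-\alpha)U^{(x)}$. □

## 4. A Lower Bound for Bank-blind Strategies

The next theorem is the main lower bound. Its proof constructs two histories which reach the same posterior at the same time but call for different arms. It does so at a cost in probability of only $p^{-o(1)}$ beyond that of being near indifference.

**Theorem 4.1.** Suppose discounting is geometric and Condition E holds. Then for all large p,

$$R(p)\ge R_*(p)\ge p^{-2-\beta}e^{-C\sqrt{\log p}}.$$

*Proof.* Fix a bank-blind strategy τ.

*Step 1: states where the correct arm is known.* Choose a compact interval I ⊂ (−d,0) and an integer $\ell_0$ such that any $\ell_0$ consecutive integers include an f with ζ(s,f) ∈ I for some integer s. For irrational κ, any nondegenerate I works by (2.3). For rational κ, take I of length 1/v and $\ell_0=v$.

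By Lemmas 2.1, 3.1, and 3.3, there are a constant Z and an integer m such that, for large N,

$$\begin{aligned} g\Delta&\ge c &&\text{if }\zeta\ge Z,\ \text{ or if }\zeta\in I\text{ and }q=0,\\ g\Delta&\le -c &&\text{if }\zeta\le -Z,\ \text{ or if }\zeta\in I\text{ and }q=m.\end{aligned} \tag{4.1}$$

*Step 2: profiles for the bank.* Choose an integer r ≥ 2 with $1/(r-1)\le\kappa+1-\lceil\kappa\rceil$. For each integer ℓ with $2\le\ell\le\ell_0+m+1$, put

$$a_i=r^{\min(i-\ell,\,0)},\qquad \sigma_i=\kappa a_i-\sum_{j=1}^{i-1}a_j\qquad(i\ge1).$$

For i ≤ ℓ we have $\sum_{j<i}a_j<a_i/(r-1)\le\kappa a_i$. For i ≥ ℓ we have $\sigma_i=\kappa-(i-\ell)-\sum_{j<\ell}a_j$, where the last sum lies strictly between 0 and $\kappa+1-\lceil\kappa\rceil$. Consequently

$$\sigma_i\ge c\ \text{ for }i<\ell+\lceil\kappa\rceil,\qquad \sigma_i\le-c\ \text{ for }i\ge\ell+\lceil\kappa\rceil. \tag{4.2}$$

Fix a power B of r so large that, for all these ℓ and all i, $Ba_i$ is an integer at least m and

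$$B|\sigma_i|\ge Z+d+(1+\kappa)m+\kappa(\ell+\lceil\kappa\rceil). \tag{4.3}$$

*Step 3: a starting event.* Let t be the first time with $\lambda_t\le1$. Then t ≍ log p and $\alpha^t\ge\alpha p^{-\beta}$. Since $\rho<\lambda_t\le1$, we have $P_\rho(Q_t=B+1)\ge c$.

Condition on $L_1,\dots,L_p$. Under $P_\rho$ and τ, the process $\zeta_u-\zeta^0_u$ is then a martingale starting at 0, with variance at most κ(1+κ)t at time t. The conditional mean of $q_t-Q_t$ is at most κ. So for a large constant K, with conditional probability at least 1/2,

$$|\zeta_t-\zeta_t^0|\le K\sqrt t\qquad\text{and}\qquad q_t-Q_t\le K.$$

Apply Lemma 2.3(ii) to the event $\{Q_t=B+1\}$ and the interval $[-2K\sqrt t-1,\,-2K\sqrt t]$. It follows that

$$G=\{-4K\sqrt t\le\zeta_t\le-K\sqrt t,\quad B+1\le q_t\le B+1+K\}$$

has $P_\rho(G)\ge c/\sqrt p$.

*Step 4: two continuations.* Fix a history in G. By Step 1, choose $\ell^*\in\{2,\dots,\ell_0+1\}$ and an integer $s^*$ such that $\zeta^*=\zeta(s^*,f^*)\in I$, where

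$$f^*=f_t+q_t+\ell^*+\lceil\kappa\rceil-1.$$

Since $f^*-f_t$ is bounded, $s^*-s_t\asymp\sqrt t$. Put $M=\lfloor(s^*-s_t)/(B+\frac12)\rfloor$ and T = t + M.

For each of the two pairs

$$(\ell,q_T)=(\ell^*,0)\qquad\text{and}\qquad(\ell,q_T)=(\ell^*+m,\ m),$$

prescribe a continuation as follows. At time T − i, for 1 ≤ i ≤ M, use x if $i<\ell+\lceil\kappa\rceil$ and y otherwise. For 1 ≤ i < M, provisionally set $q_{T-i}=Ba_i$.

The number of successes after time t is $q_{t+1}+\dots+q_T=MB+O(1)$. This falls short of $s^*-s_t$ by an integer M/2 + O(1). Remove the shortfall by raising that many of the earliest values $q_{t+1},q_{t+2},\dots$ from B to B + 1. For large p, this changes only times at which y is prescribed.

The bank sizes are nonincreasing from time t on, so some sequence of outcomes realizes them. The number of failures after time t is

$$q_t+(\ell+\lceil\kappa\rceil-1)-q_T=f^*-f_t.$$

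Hence both continuations end at time T with the same counts $(s^*,f^*)$.

Let $x_i$ be the number of uses of x at times T − i, …, T − 1. Counting outcomes backward from T gives

$$\zeta_{T-i}=\Big(\kappa q_{T-i}-\sum_{j=1}^{i-1}q_{T-j}\Big)+\zeta^*-(1+\kappa)q_T+\kappa x_i.$$

For 1 ≤ i < M, the expression in parentheses equals $B\sigma_i$ when x is prescribed. It is at most $B\sigma_i+\kappa$ when y is prescribed. By (4.2) and (4.3), ζ ≥ Z in the first case and ζ ≤ −Z in the second. Also $\zeta_t\le-Z$. By (4.1), every prescribed selection is the correct one, with g|Δ| ≥ c.

*Step 5: the cost.* If τ departs from either continuation, it errs at its first departure. Otherwise both continuations are consistent with τ. Being bank-blind, τ makes the same selection at the end of each, so by (4.1) it errs at the end of one.

Thus every history in G has an extension, consistent with τ, at whose end τ errs with g|Δ| ≥ c. The extension involves at most $C\sqrt t$ periods and outcomes, so its conditional $P_\rho$-probability is at least $e^{-C\sqrt t}$. At its end, $|\zeta|\le C\sqrt t$ and N ≍ g ≍ p. Summing over the histories in G, and using (3.1) and Lemma 2.2, the loss of τ is at least

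$$\alpha^{t+C\sqrt t}\cdot\frac cp\cdot\frac c{\sqrt p}\cdot P_\rho(G)\,e^{-C\sqrt t}\ \ge\ p^{-2-\beta}e^{-C\sqrt{\log p}}.\qquad\square$$

## 5. The Loss of the Myopic Strategy

### 5.1. Bounds for Arbitrary κ

The next theorem shows that the exponent in Theorem 4.1 is sharp when β ≤ 1/2. For larger β and irrational κ, an error at time 1 is more costly for certain values of p.

**Theorem 5.1.**

(i) If discounting is geometric and β ≤ 1/2, then $R(p)=O(p^{-2-\beta}\log^4p)$.

(ii) If discounting is geometric and β > 1/2, or if the horizon is finite, then $R(p)=O(p^{-5/2})$.

(iii) If κ is irrational and 4 ≤ n ≤ ∞, then $R(p)\ge cp^{-5/2}$ for infinitely many p.

*Proof.* The myopic strategy errs only when −J < z < 0, and then |Δ| ≤ J/g. By Lemma 3.1(ii), it does not err at time 0 when p is large.

Consider an error at time t ≥ 1. By Lemmas 2.1 and 3.1(i), ζ is bounded, so g ≍ N ≥ p. Lemma 3.1(iii) gives $J\le C(q_t+1)^{-1/2}$. Since $Q_t\le q_t\le N$, Lemma 2.1 then gives $|\zeta|\le C_1(Q_t+1)^{-1/2}$ for a constant $C_1$. By (3.1) and Lemma 2.2,

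$$R(p)\le Cp^{-3/2}\sum_{1\le t<n}\alpha^tA_t,\qquad A_t=E_\rho\big[(Q_t+1)^{-1/2};\ |\zeta_t|\le C_1(Q_t+1)^{-1/2}\big]. \tag{5.1}$$

Let ι be 1 or 0 according as the myopic selection at time 0 is x or y. It does not depend on p. At time 1 we have $s_1+f_1=p+\iota$. The event in $A_1$ therefore confines the binomial variable $s_1$ to O(1) values near ρp, and $Q_1\ge s_1-1$. Hence $A_1\le C/p$. Moreover,

$$A_1=0\ \text{ unless }\ p+\iota=s+f\ \text{ for some }s,f\ge0\text{ with }|\zeta(s,f)|\le C/\sqrt p. \tag{5.2}$$

For t ≥ 2, (2.1) shows that $\zeta_t=\zeta(S_t+i,\ p-Q_t+l)$ for some $0\le i\le t^2$ and $0\le l\le t$. Given 𝒢, i, and l, only O(1) values of $S_t$ make this at most $C_1$ in absolute value. A union bound and Lemma 2.3(i) give

$$A_t\le e^{-cp}+\frac{Ct^2}{\sqrt p}\sum_{l=0}^tE_\rho\Big[(Q_t+1)^{-1/2};\ \|\kappa(p-Q_t+l)-c_0\|\le C_1(Q_t+1)^{-1/2}\Big]. \tag{5.3}$$

Drop the restriction in (5.3), and use Jensen's inequality with $E_\rho[1/(Q_t+1)]\le\min(1,1/\lambda_t)$. This yields

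$$R(p)\le Cp^{-5/2}+Cp^{-2}\sum_{2\le t<n}t^3\alpha^t\min(1,\lambda_t^{-1/2}).$$

If β ≤ 1/2, the sum is at most

$$\sum_t t^3\alpha^t\min(1,\lambda_t^{-\beta})=\sum_tt^3\min(\alpha^t,p^{-\beta})=O(p^{-\beta}\log^4p). \tag{5.4}$$

In case (ii), it is at most $p^{-1/2}\sum_{t<n}t^3(\alpha/\sqrt\rho)^t=O(p^{-1/2})$. This proves (i) and (ii).

For (iii), let v be a large denominator. By (2.3) there are integers f ∈ [v,2v) and s with $|\zeta(s,f)+v^{-3/4}|\le2/v$. Take p = s + f − ι, so that p ≍ s ≍ v.

By Lemma 2.2, the state at time 1 is (s,f,s) with probability $\binom{s+f}{s}b(s,f)\ge c/p$. At this state $z=-v^{-3/4}(1+o(1))$, while Lemma 3.2 gives $J\ge cv^{-1/2}$. The myopic strategy therefore errs, with $\Delta\ge cp^{-3/2}$. Now apply (3.1). □

### 5.2. Beta Priors with Rational κ

For a beta prior and rational κ, negative scores cannot approach zero. This rules out errors while the bank is large.

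**Theorem 5.2.** Suppose μ is a beta distribution and κ is rational.

(i) If the horizon is finite, then $R(p)=O(e^{-cp})$.

(ii) If discounting is geometric, then $R(p)=O(p^{-2-\beta}\log^4p)$ for every β. Under Condition E, both R(p) and $R_*(p)$ are therefore $p^{-2-\beta+o(1)}$.

(iii) If α is sufficiently small, depending on μ and κ, then R(p) = 0 for every p.

*Proof.* Let v be the denominator of κ. The score z = ζ lies in $c_0+v^{-1}\mathbb Z$, so its negative values are at most −η for some η > 0. An error requires J > η. Lemma 3.1(i) now gives (iii).

By Lemma 3.1(iii), for large p an error at time t ≥ 1 requires $Q_t\le q_t\le C_2$, for a constant $C_2$. This restriction may be added to the expectations in (5.1) and (5.3). Furthermore,

$$P_\rho(Q_t\le C_2)\le2^{C_2}E_\rho\big[2^{-Q_t}\big]\le Ce^{-\lambda_t/2}.$$

For each fixed t this is exponentially small in p, which gives (i) and disposes of t = 1 in (ii). Under geometric discounting it is also at most $C\min(1,\lambda_t^{-\beta})$, so (ii) follows from (5.3), (5.4), and Theorem 4.1. □

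Part (iii) shows that Theorem 4.1 would be false with Condition E omitted.

## 6. The Exponent for Irrational κ

In this section discounting is geometric and κ is irrational. When the bank has size about λ, the number of failures ranges over about $\sqrt\lambda$ likely values, and errors occur in a window of scores of width about $1/\sqrt\lambda$. Whether a likely value falls in this window depends on the denominators of κ near $\sqrt\lambda$.

### 6.1. Errors at the Scale of a Denominator

Each denominator v in a suitable range forces errors when the bank has size about $v^2$.

**Lemma 6.1.** If p is large and v is a denominator with $\log^3p\le v\le\sqrt p$, then

$$R(p)\ge c\,p^{-2-\beta}v^{2\beta-2}.$$

*Proof.* Let t be the first time with $\lambda_t\le\min(c_1^2/100,\rho^4)\,v^2$, where $c_1$ is from Lemma 3.2. Write $\lambda=\lambda_t$ and u = t − 2. Then t ≥ 4, λ ≍ v², and $t^2=o(v)$.

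By (2.3), choose integers $s^*$ and $f^*$ with

$$|f^*-(p-\lambda)|\le v,\qquad -5/v\le\zeta^*=\zeta(s^*,f^*)\le-1/v.$$

Let K ≥ 1 be a constant to be chosen. By Chebyshev's inequality and Lemma 2.3(ii), the event

$$|Q_u-\lambda_u|\le2\sqrt{\lambda_u},\qquad Kv\le\zeta^0_u\le(K+1)v$$

has $P_\rho$-probability at least $cv/\sqrt p$. On this event, (2.1) shows that the myopic strategy uses x at time u. Define

$$k=q_u+1-(f^*-f_u),\qquad j=s^*-s_u-k.$$

Suppose j of the $q_u+1$ patients at risk survive the next period, y is used at time t − 1, and k of these j survive the following period. Then the state at time t is $(s^*,f^*,k)$.

I check that this continuation is consistent with the myopic strategy. In the following estimates the implied constants do not depend on K. By (2.1),

$$q_u=\lambda\rho^{-2}+O(v),\qquad k=\lambda+O(v).$$

Using $\zeta^*-\zeta_u=j+k-\kappa(q_u+1-k)$ and $\kappa\rho^{-2}-(1+\kappa)=\rho^{-1}$, we get

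$$j=\lambda/\rho-Kv+O(v),\qquad \zeta_{t-1}=\zeta^*+\kappa j-(1+\kappa)k=-\kappa Kv+O(v).$$

Fix K so large that $\zeta_{t-1}\le-v$. The myopic strategy then does use y at time t − 1.

Both j and k lie within O(v) of their binomial means, and both sample sizes are of order v². So the continuation has conditional $P_\rho$-probability at least $c/v^2$. By Lemma 2.2, with P-probability at least c/(vp), the state at time t has counts $(s^*,f^*)$ and bank size between λ/2 and 2λ.

At such a state, Lemma 2.1 gives −6/v ≤ z < 0, and Lemma 3.2 gives $J\ge c_1/\sqrt{2\lambda}\ge7/v$. The myopic strategy errs with Δ ≥ c/(vp). Since $\alpha^t\asymp(v^2/p)^\beta$, the result follows from (3.1). □

### 6.2. An Upper Bound for Most p

Fix 0 < ε < 1/4 and a large integer Y, and consider p ∈ [Y,2Y). For $2\le t\le\log^2Y$ put

$$M_t=1+\sqrt{Y\rho^t},\qquad\delta_t=8C_1Y^\varepsilon/M_t,$$

with $C_1$ as in (5.1). Let $\nu_t(p)$ be the number of integers f satisfying

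$$|f-(1-\rho^t)p|\le2Y^\varepsilon M_t,\qquad\|\kappa f-c_0\|\le\delta_t. \tag{6.1}$$

Let M(p) be the largest $M_t$ for which $\nu_t(p)>0$, with M(p) = 1 if there is none. For most p this scale controls the loss.

**Lemma 6.2.** Let Y → ∞ through values for which $[\sqrt Y,Y]$ contains a denominator. For all but o(Y) of the integers p ∈ [Y,2Y),

$$R(p)\le Y^{-2-\beta+6\varepsilon}M(p)^{2(\beta-1)^+}.$$

*Proof.* Call a term negligible if it is smaller than every power of 1/Y. The times $t>\log^2Y$ make a negligible contribution to (5.1).

By Bernstein's inequality, $|Q_t-\lambda_t|\le Y^\varepsilon M_t$ except with negligible probability. When this holds,

$$(Q_t+1)^{-1/2}\le8Y^\varepsilon/M_t.$$

Indeed, this is trivial if $M_t\le8Y^\varepsilon$, and otherwise $Q_t\ge M_t^2/8$. Each point mass of $Q_t$ is at most $C/M_t$, by the Kolmogorov–Rogozin inequality. Hence (5.3) gives

$$A_t\le Ct^3\,Y^{-1/2+\varepsilon}M_t^{-2}\,\nu_t(p)+\text{a negligible term}.$$

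Also $\alpha^t\le Y^{-\beta}M_t^{2\beta}$. So whenever $A_1=0$,

$$R(p)\le Y^{-2-\beta+2\varepsilon}\sum_{2\le t\le\log^2Y}M_t^{2\beta-2}\,\nu_t(p)+\text{a negligible term}. \tag{6.2}$$

Apply (2.4) to blocks whose length is the given denominator. At most $CY(\delta+Y^{-1/2})$ integers f ∈ [−3Y,3Y] have $\|\kappa f-c_0\|\le\delta$. Together with (5.2), this shows that $A_1=0$ for all but $O(\sqrt Y)$ values of p.

Each f satisfies the first inequality of (6.1) for at most $CY^\varepsilon M_t$ values of p. Therefore

$$\sum_{Y\le p<2Y}\nu_t(p)\le CY^\varepsilon M_t\cdot Y(\delta_t+Y^{-1/2})\le CY^{1+2\varepsilon}.$$

By Markov's inequality, all but $O(Y^{1-\varepsilon}\log^2Y)$ values of p have $\nu_t(p)\le Y^{3\varepsilon}$ for every t under consideration. Substitute this in (6.2). □

### 6.3. The Limiting Exponents

By Theorem 4.1, R(p) > 0 for large p, so e(p) = −log R(p) / log p is defined.

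**Theorem 6.3.** Suppose discounting is geometric and κ is irrational with irrationality exponent ω. Then

$$\liminf_{p\to\infty}e(p)=2+\min(\beta,\tfrac12),\qquad\limsup_{p\to\infty}e(p)=2+\beta-\frac{(\beta-1)^+}{\omega-1},$$

where the last term is 0 if ω = ∞. If ω = 2, then e(p) → 2 + min(β,1) along a set of integers of density one.

*Proof.* The first formula follows from Theorems 4.1 and 5.1.

*The upper bound on the limit superior.* Theorem 4.1 gives lim sup e(p) ≤ 2 + β, which suffices if β ≤ 1 or ω = ∞. Otherwise take γ > ω − 1. For large p, the largest denominator $v\le\sqrt p$ has its successor at most $v^\gamma$, so $v\ge p^{1/(2\gamma)}$. Lemma 6.1 gives

$$\limsup e(p)\le2+\beta-(\beta-1)/\gamma.$$

Let γ decrease to ω − 1.

*The lower bound when β ≤ 1 or ω = 2.* Always $M(p)\le2\sqrt Y$. So Lemma 6.2 gives

$$e(p)\ge2+\min(\beta,1)-7\varepsilon \tag{6.3}$$

for all but o(Y) values of p ∈ [Y,2Y). Letting Y run through the denominators, and then letting ε → 0, proves the second formula in these cases.

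If ω = 2, then $[\sqrt Y,Y]$ contains a denominator for every large Y. So for each ε, (6.3) holds on a set of density one. The upper bound just proved and a diagonal choice of ε give the last assertion of the theorem.

*The lower bound when β > 1 and ω > 2.* Take 1 < γ < ω − 1. There are infinitely many pairs of consecutive denominators v < v′ with $v'\ge v^\gamma$. For such a pair put $Y=\lceil (v')^{2/(1+4\varepsilon)}\rceil$. Then $v'\asymp Y^{1/2+2\varepsilon}$, and Lemma 6.2 applies. Let η be vκ minus the nearest integer, so that |η| ≍ 1/v′ by (2.2).

Suppose $M_t\ge vY^{2\varepsilon}$ and f satisfies (6.1). Multiplying the second inequality of (6.1) by v gives $\|\eta f-vc_0\|\le v\delta_t$. The first then gives

$$\|\eta(1-\rho^t)p-vc_0\|\le v\delta_t+2|\eta|Y^\varepsilon M_t\le CY^{-\varepsilon}. \tag{6.4}$$

As p increases, $\eta(1-\rho^t)p$ moves in equal steps of order 1/v′. The number of p ∈ [Y,2Y) satisfying (6.4) is therefore at most

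$$C(Y/v'+1)(Y^{-\varepsilon}v'+1)=O(Y^{1-\varepsilon}).$$

There are at most $\log^2Y$ values of t. Hence all but o(Y) values of p have

$$M(p)\le vY^{2\varepsilon}\le Y^{(1+4\varepsilon)/(2\gamma)+2\varepsilon}.$$

Lemma 6.2 now gives $\limsup e(p)\ge2+\beta-(\beta-1)/\gamma-O(\varepsilon)$. Let ε → 0, and then let γ increase to ω − 1. □

## 7. Discussion

A large initial bank makes the first myopic selection optimal, but in general it does not remove the bank from the state. Under geometric discounting and Condition E, no strategy based only on the time and the posterior comes closer to the value than $p^{-2-\beta-o(1)}$. If in addition $\alpha\ge\sqrt\rho$, the myopic strategy achieves this exponent. So in that range no bank-blind allowance for exploration can improve on the myopic exponent.

For irrational κ the myopic loss has two transitions. When α falls below $\sqrt\rho$, the exponent e(p) ceases to converge, because of errors at time 1 for special values of p. When α falls below ρ, the largest limiting exponent depends on how well κ can be approximated by rationals.

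The results concern fixed μ, κ, and α. They identify exponents and not leading constants, and they use the smoothness assumption (1.1). For irrational κ and β > 1/2, I have not determined the exponent of $R_*(p)$ along all p.
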